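\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Two-sided scalar bounds for Newton-like iteration for a nonlinear eigen-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an irreducible Stieltjes matrix, and start the Newton-like (frozen Jacobian) iteration for $Ax+F(x)=\lambda x$ from a sufficiently large multiple of the positive eigenvector of $A$. We ask how much the matrix can affect the speed of the iteration. Suppose that $F(x)_i=\rho_ix_i^r$ with $\rho_i>0$, $r\ge2$. For any fixed cycle length, the number of cycles needed for a given componentwise relative accuracy lies between $K^*-3$ and $K^*$, where $K^*$ is the count for the scalar equation $t^r=t$ with the same initial relative error. The constant $3$ is attained for $r=2$. For Newton's method we find the exact best and worst errors at every step. For starting vectors not already close to the solution and small tolerances, we also give a rule for the cycle lengths that is optimal on each individual problem, up to the cost of a bounded number of Newton steps.

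\vspace{2mm}\noindent\textbf{Keywords}: eigen-problem, Stieltjes matrix, Newton-like method, lower error bound, mesh independence
\end{abstract}

\section{Introduction}
Inequalities, quotients and maxima of vectors are understood componentwise, and scalar functions act on vectors entry by entry. We write $e=(1,\dots,1)^T$ and use $\odot$ for the Hadamard product.

We consider
\begin{equation}\label{eq}
 Ax+F(x)=\lambda x,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T.
\end{equation}
Here $A$ is an irreducible Stieltjes matrix with smallest eigenvalue $\mu<\lambda$ and corresponding eigenvector $p>0$. Each $f_i\in C^2[0,\infty)$ has $f_i''>0$ on $(0,\infty)$, and $f_i(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Then \eqref{eq} has a unique positive solution $q$ \cite{choi2001}. We call \eqref{eq} a \emph{power problem} if $f_i(t)=\rho_it^r$ with $\rho_i>0$ and $r\ge2$. The discretized Gross--Pitaevskii equation is the case $r=3$.

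Monotone convergence of Newton's method for \eqref{eq} was proved in \cite{choi2002}. Guo \cite{guo} extended it to the Newton-like method, which keeps the $k$th Jacobian for a cycle of $n_k$ steps. The starting vector is $\beta p$, where
\begin{equation}\label{start}
 \min_i\frac{f_i(\beta p_i)}{\beta p_i}>\lambda-\mu.
\end{equation}
No rate is given in \cite{guo}, and the choice of the $n_k$ is left open there.

Our question is whether some matrices make this iteration much faster than others. For power problems, with the error measured in the componentwise relative sense, the answer is no.
\begin{itemize}
\item For constant $n_k$, every power problem needs at most as many cycles as $t^r=t$ with the same initial error, and at most three fewer (Theorem \ref{main}). This holds for every dimension, every $\lambda>\mu$ and every tolerance. Each of the two bounds extends to a wider class of $F$.
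\item For Newton's method the best possible error is given exactly by an initial value problem (Theorem \ref{exact}). It shows that three cannot be replaced by two (Theorem \ref{sharp}).
\item If the start is not already close to $q$ and the tolerance is at most $1/(3r)$, a rule with two cycle lengths is optimal on each power problem, up to the cost of a bounded number of Newton steps (Theorem \ref{cost}).
\end{itemize}

The upper error bound is the easy half. It uses the classical idea of a scalar majorant \cite{or}, together with order preservation and a positive comparison vector, as in the work on positive polynomial systems in \cite{ekl,sey}. Our main contribution is a lower bound valid for \emph{every} matrix, whereas the lower bounds in \cite{ekl} come from particular hard systems. The closest statement in form is the mesh independence principle \cite{abpr,wsd}. It compares iteration counts for sufficiently fine discretizations of one operator equation, with starting points near its solution. Neither restriction is needed here. Frozen Jacobians go back to Shamanskii \cite{sham}, and Brent \cite{brent} optimized the cycle length with respect to the local order. Global results on reusing Hessians \cite{dcj,zclz} concern the worst case over a class of problems.

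Section 2 puts the method in a normalized form and introduces the scalar iteration. The results are proved in Section 3. Section 4 contains examples and Section 5 concludes.

\section{Newton-like methods}
Let $\mathcal G(x)=Ax+F(x)-\lambda x$, with Jacobian $\mathcal G'_x$. The method of \cite{guo} starts from $x_{0,0}=\beta p$, subject to \eqref{start}, and its $k$th \emph{cycle} is
\begin{equation}\label{method}
 x_{k,s}=x_{k,s-1}-(\mathcal G'_{x_{k,0}})^{-1}\mathcal G(x_{k,s-1})\quad(1\le s\le n_k),
 \qquad x_{k+1,0}=x_{k,n_k}.
\end{equation}
Newton's method is the case $n_k\equiv1$. Put
\[
 u_{k,s}=x_{k,s}/q,\qquad v=u_{0,0},\qquad M_k=\max_i(u_{k,0})_i,\qquad M=M_0.
\]
The iterates stay above $q$, so $M_k-1$ is the componentwise relative error after $k$ cycles.

We use the usual ground state substitution. Define
\[
 L=I+\diag(F(q))^{-1}(A-\lambda I)\diag(q),\qquad
 g_i(t)=\frac{f_i(q_it)}{f_i(q_i)}-t.
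\]
Then $\mathcal G(q\odot u)_i/f_i(q_i)=(Lu)_i+g_i(u_i)$. The matrix $L$ is a Z-matrix, that is, its off-diagonal entries are nonpositive. The equations for $q$ and $p$ give
\begin{equation}\label{Lv}
 Le=0,\qquad Lv=v-(\lambda-\mu)\beta p/F(q)<v.
\end{equation}
Let $T_i(b,a)=a-g_i(a)/g_i'(b)$. A step from $u$ to $u^+$, with the Jacobian frozen at $w$, becomes
\begin{equation}\label{step}
 (L+D)u^+=D\,\bigl(T_i(w_i,u_i)\bigr)_{i=1}^n,\qquad D=\diag(g_i'(w_i)).
\end{equation}
Each $g_i$ is strictly convex and vanishes at $0$ and $1$. Hence, on $1\le a\le b$, we have $g_i'(b)>0$ and $1\le T_i(b,a)\le a$, and $T_i$ is nondecreasing in both variables.

\medskip\noindent\textbf{The scalar iteration.}
Fix $r\ge2$ and put
\[
 m=r-1,\qquad \theta=\frac r{2m}\in(\tfrac12,1],\qquad g(t)=t^r-t,\qquad T(b,a)=a-\frac{g(a)}{g'(b)}.
\]
Let $S_0(t)=t$ and $S_{s+1}(t)=T(t,S_s(t))$. Applied to $g(t)=0$, the method gives
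\[
 t_0=M,\qquad t_{k+1}=S_{n_k}(t_k).
\]
This is itself an instance of \eqref{method}, with $n=1$, $A=1$, $\lambda=2$. We write $y_k=t_k^m-1$, and note that
\begin{equation}\label{bern}
 \tfrac r2(t-1)\le\theta(t^m-1),\qquad g'(t)=m\bigl(1+2\theta(t^m-1)\bigr)\qquad(t\ge1).
\end{equation}

The behaviour far from the solution is described by
\[
 \gamma_0=1,\quad \gamma_{s+1}=\gamma_s-\frac{\gamma_s^r}{r},\quad \Lambda_s=\gamma_s^{-m},\quad
 \Gamma_k=\prod_{j<k}\gamma_{n_j},\quad Z_k=(\Gamma_kM)^m.
\]
The function $\chi(\sigma)=(1-\sigma/r)^{-m}$ is convex on $[0,1]$, with $\chi(0)=1$, $\chi'(0)\ge1/2$ and $2\le\chi(1)<3$. Since $\Lambda_{s+1}=\Lambda_s\chi(1/\Lambda_s)$, we get
\begin{equation}\label{Lam}
 \Lambda_1\ge2,\qquad 1+s/2\le\Lambda_s\le1+2s.
\end{equation}

We compare $F$ with the $r$th power through two conditions:
\begin{itemize}
\item[(U)] every $f_i''(t)/t^{r-2}$ is nonincreasing on $(0,\infty)$;
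\item[(L)] every $f_i''(t)/t^{r-2}$ is nondecreasing on $(0,\infty)$.
\end{itemize}
Power problems satisfy both. The function $t^3+t^5$ satisfies (L) with $r=3$ and (U) with $r=5$.

\section{Convergence Analysis}
We start from a standard fact about M-matrices \cite{varga}.

\begin{lemma}\label{mm}
If $B$ is a Z-matrix and $Be>0$, then $B$ is nonsingular and $B^{-1}\ge0$.
\end{lemma}

In particular, for $w\ge e$ the matrix $(L+D)^{-1}D$ in \eqref{step} is nonnegative with unit row sums. A step of the method is therefore a scalar step in each coordinate, followed by averaging.

\begin{lemma}\label{nonlin}
Let $1\le a\le b$. Under (U), $T_i(b,a)\le T(b,a)$. Under (L), $T_i(b,a)\ge T(b,a)$ and $g_i'(b)\ge g'(b)$.
\end{lemma}
\begin{proof}
From $g_i(0)=g_i(1)=0$ and $g_i'(0)=-1$, Taylor's formula gives
\begin{align*}
 \frac{g_i(a)}{g_i'(b)}&=\frac{\int_0^b(a-\max(\xi,1))_+\min(\xi,1)g_i''(\xi)\,d\xi}{\int_0^b\min(\xi,1)g_i''(\xi)\,d\xi},\\
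 \frac1{1+g_i'(b)}&=\frac{\int_0^b(1-\xi)_+g_i''(\xi)\,d\xi}{\int_0^bg_i''(\xi)\,d\xi}.
\end{align*}
The same formulas hold for $g$. Both quotients are weighted means of nonincreasing functions. Passing from $g$ to $g_i$ multiplies the weight by $g_i''/g''$. By Chebyshev's integral inequality, a nondecreasing factor cannot raise such a mean, and a nonincreasing factor cannot lower it.
\end{proof}

The monotonicity in the next lemma is due to Guo \cite{guo}. We include a short proof.

\begin{lemma}\label{upper}
We have $v>e$ and $e\le u_{k,s}\le u_{k,s-1}$. Under (U), $u_{k,s}\le S_s(M_k)e$, and so $M_k\le t_k$.
\end{lemma}
\begin{proof}
By \eqref{start}, $(Lv)_i+g_i(v_i)>0$. At a smallest entry of $v$ we have $(Lv)_i\le0$, so that entry exceeds $1$. Suppose that $e\le u\le w$ and that the residuals $(Lu)_i+g_i(u_i)$ are nonnegative. Then $u^+\le u$ by Lemma \ref{mm}, and $u^+\ge e$ by averaging. The new residuals equal $g_i(u_i^+)-g_i(u_i)+g_i'(w_i)(u_i-u_i^+)$ and are nonnegative by convexity. This proves the first claim by induction. Under (U), averaging and Lemma \ref{nonlin} give $\max u^+\le T(\max w,\max u)$, which proves the second.
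\end{proof}

Averaging can flatten a peak of the error in one step, as an example in Section 4 shows. The inequality $Lv\le v$, which comes from the eigenvector start, prevents this. We use it through the following lemma, in which the derivative of $\Phi^+$ is taken from the left.

\begin{lemma}\label{barrier}
Assume (L). Let $\Psi\ge\Phi\ge1$ be functions on $[1,M]$, and let $\Phi^+$ be convex and nondecreasing there, with
\begin{equation}\label{bar}
 t(\Phi^+)'(t)\le g'(\Psi(t))\bigl[T(\Psi(t),\Phi(t))-\Phi^+(t)\bigr]\qquad(1<t\le M).
\end{equation}
If $w\ge u$, $w\ge\Psi(v)$ and $u\ge\Phi(v)$ in \eqref{step}, then $u^+\ge\Phi^+(v)$.
\end{lemma}
\begin{proof}
Convexity and \eqref{Lv} give
\[
 (L\Phi^+(v))_i=\sum_{j\ne i}|L_{ij}|\bigl(\Phi^+(v_i)-\Phi^+(v_j)\bigr)
 \le(\Phi^+)'(v_i)(Lv)_i\le v_i(\Phi^+)'(v_i).
\]
The bracket in \eqref{bar} is nonnegative. By Lemma \ref{nonlin} and monotonicity, the last expression is therefore at most $g_i'(w_i)[T_i(w_i,u_i)-\Phi^+(v_i)]$. Thus $(L+D)\Phi^+(v)\le(L+D)u^+$, and Lemma \ref{mm} applies.
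\end{proof}

We apply this lemma first far from the solution and then near it.

\begin{lemma}\label{far}
Under (L), $u_{k,s}\ge\max(e,\gamma_s\Gamma_kv)$. In particular $M_k^m\ge Z_k$.
\end{lemma}
\begin{proof}
Use induction. With $\xi=\Gamma_kt$, take $\Psi=\max(1,\xi)$, $\Phi=\max(1,\gamma_s\xi)$ and $\Phi^+=\max(1,\gamma_{s+1}\xi)$. If $\gamma_{s+1}\xi\le1$, then \eqref{bar} follows from $T\ge1$. Otherwise it is the identity
$\gamma_{s+1}\xi=g'(\xi)(\gamma_s-\gamma_{s+1})\xi-g(\gamma_s\xi)$.
\end{proof}

For $Z>1$ define the decreasing function
\[
 W(Z)=\max\Bigl\{\frac4{\log^2Z},\ 2+\frac1{\log Z}+\frac3{\log^2Z}\Bigr\}.
\]

\begin{lemma}\label{near}
Assume (L). Let $0\le s<n_l$ and $1<Z\le Z_l/\Lambda_s$. Put $\nu_l=n_l-s$ and $\nu_j=n_j$ for $j>l$, and define
\[
 b_l=\frac{2\theta}{W(Z)},\qquad b_{j+1}=\frac{b_j}2\Bigl(\frac{b_j}{\nu_j+1}\Bigr)^{\nu_j}.
\]
Then $\frac r2(M_j-1)\ge b_j$ for all $j\ge l$.
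\end{lemma}
\begin{proof}
Write $\Psi=1+2b/r$, $\Phi=1+2a/r$ and $\Phi^+=1+2a^+/r$. By \eqref{bern}, $g'(\Psi)\ge m(1+2b)$. The function $1-g'(\xi)/g'(\Psi)$ is concave and nonnegative for $1\le\xi\le\Phi$, so
\[
 T(\Psi,\Phi)-1=\int_1^\Phi\Bigl(1-\frac{g'(\xi)}{g'(\Psi)}\Bigr)d\xi
 \ge\frac{\Phi-1}2\Bigl(1-\frac m{g'(\Psi)}\Bigr)\ge\frac2r\,\frac{ab}{1+2b}.
\]
Hence \eqref{bar} holds whenever $a^+$ is nondecreasing and
\begin{equation}\label{suff}
 (1+2b)a^++t(a^+)'/m\le ab.
\end{equation}

Let $R=Z^{1/m}$ and put
\[
 \psi(t)=\frac{(Rt/M-1)_+}{R-1},\qquad a_*=\frac r2(R-1),\qquad \kappa=\frac R{m(R-1)},
\]
and $\bar\kappa=\max\{\kappa,(1+2a_*+3\kappa)/4\}$. Then $\psi$ is convex and nondecreasing, $0\le\psi\le1$, and $t\psi'\le m\kappa$. Starting from $J_{l,0}=2$ and $a_{l,0}=a_*$, define
\[
 J_{j,i}=(i+1)J_{j,0},\qquad a_{j,i}=\frac{a_{j,0}\,a_{j,i-1}}{J_{j,i}\,\bar\kappa}\qquad(1\le i\le\nu_j),
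\]
where the index $(j+1,0)$ means $(j,\nu_j)$. The $a_{j,i}$ decrease, because $a_*<4\bar\kappa$. So the convex nondecreasing functions $\Phi_{j,i}=1+\frac2ra_{j,i}\psi^{J_{j,i}-1}$ form a decreasing sequence.

Take $(\Psi,\Phi,\Phi^+)=(\Phi_{j,0},\Phi_{j,i-1},\Phi_{j,i})$ and let $J=J_{j,i}\ge4$. The left side of \eqref{suff} is at most
\[
 a_{j,i}\psi^{J-2}\bigl(1+2a_*+(J-1)\kappa\bigr)\le a_{j,i}\psi^{J-2}J\bar\kappa,
\]
and the last expression equals the right side. Lemma \ref{far} gives $u_{l,0}\ge u_{l,s}\ge\Phi_{l,0}(v)$. We can therefore apply Lemma \ref{barrier} to the remaining $\nu_l$ steps of cycle $l$ and to all later steps. Since $\psi(M)=1$, we obtain $\frac r2(M_j-1)\ge a_{j,0}$.

Put $\hat b_j=a_{j,0}/(J_{j,0}\bar\kappa)$. From $a_*\kappa>1/2$ we get $2\bar\kappa\ge1$, so $\hat b_j\le a_{j,0}$. Also
\[
 \hat b_{j+1}=\frac{\hat b_j^{\nu_j+1}}{(\nu_j+1)(\nu_j+1)!}\ge\frac{\hat b_j^{\nu_j+1}}{2(\nu_j+1)^{\nu_j}}.
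\]
Finally, $R-1\ge\log R$ and $(R-1)^2/R\ge\log^2R$ give $a_*\ge\theta\log Z$ and $a_*/\kappa\ge\theta\log^2Z$. Hence $4\bar\kappa/a_*\le W(Z)/\theta$, that is, $\hat b_l\ge b_l$. Thus $\hat b_j\ge b_j$ for all $j\ge l$.
\end{proof}

We also need upper bounds for the scalar iteration. Let $H(b,a)=a(2b-a)/(1+2b)$. This function is nondecreasing in both variables on $0\le a\le b$.

\begin{lemma}\label{scalar}
\begin{itemize}
\item[(a)] $y_k\le Z_k$.
\item[(b)] For $t>1$, each of the sequences $a_s=\theta(S_s(t)^m-1)$ and $a_s=S_s(t)^m-1$ satisfies $a_{s+1}\le H(a_0,a_s)$, and
\begin{equation}\label{cyc}
 a_s\le\frac{a_0}2\Bigl(\frac{2a_0}{1+2a_0}\Bigr)^s\qquad(s\ge1).
\end{equation}
\item[(c)] For Newton's method, $y_k\le Z_k-1/4$ if $k=0$ or $Z_{k-1}\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $h=g^{1/r}$ is concave on $[1,\infty)$, because $\frac mr(g')^2-gg''=m((r-2)t^m+1/r)>0$. Put $h_s=h(S_s(t))$. Concavity gives
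\[
 h_{s+1}\le h_s-h'(t)\frac{h_s^r}{g'(t)}=h_s-\frac{h_s^r}{rh_0^m}.
\]
Since $\xi-\xi^r/r$ increases on $[0,1]$, it follows that $h_s\le\gamma_sh_0$. Thus $g(t_k)\le(\Gamma_kM)^r$. Lemma \ref{far} for the scalar problem gives $t_k\ge\Gamma_kM$, so $y_k=g(t_k)/t_k\le Z_k$.

(b) Consider the first sequence, and let $\tau$ be the concave inverse of $t\mapsto\theta(t^m-1)$. By \eqref{bern},
\[
 \tau(a_s)-\tau(a_{s+1})=\int_0^{a_s}\frac{1+2\xi}{1+2a_0}\,\tau'(\xi)\,d\xi.
\]
The fraction lies in $[0,1]$ and has integral $d=a_s(1+a_s)/(1+2a_0)$. As $\tau'$ is nonincreasing, the right side is at least $\int_{a_s-d}^{a_s}\tau'$ (Steffensen's inequality). Hence $a_{s+1}\le a_s-d=H(a_0,a_s)$. The claim for the second sequence follows from $H(\theta b,\theta a)\le\theta H(b,a)$. For \eqref{cyc}, use $H(b,b)=b^2/(1+2b)$ and $H(b,a)\le2ab/(1+2b)$.

(c) In the variable $z=t^m$, a Newton step is the increasing map $z\mapsto z\chi(1/z)/\Lambda_1$. The Taylor coefficients $\chi_j$ of $\chi$ are positive, with $\chi_2=\chi_1/2$ and $\chi_3\ge\chi_1/6$. So $\chi_1\le\frac35(\Lambda_1-1)$, and for $0<\sigma\le3/8$,
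\[
 \frac{\chi(\sigma)-1}\sigma\le(1-\sigma)\chi_1+\sigma(\Lambda_1-1)\le\tfrac34(\Lambda_1-1).
\]
If $Z\ge2$, the map therefore sends $Z+3/4$ to at most $Z/\Lambda_1+3/4$. Now use induction from $t_0^m=Z_0$.
\end{proof}

Let $K(\varepsilon)$ and $K^*(\varepsilon)$ be the first indices $k$ with $M_k-1\le\varepsilon$ and $t_k-1\le\varepsilon$, respectively. We can now prove the main result.

\begin{theorem}\label{main}
Let $r\ge2$ and $n_k\equiv\nu$, and start from $\beta p$ subject to \eqref{start}. Under (U), $M_k\le t_k$ for all $k$. Under (L), $M_k\ge t_{k+3}$ for all $k$. In particular, every power problem satisfies
\[
 K^*(\varepsilon)-3\le K(\varepsilon)\le K^*(\varepsilon)\qquad\text{for all }\varepsilon>0.
\]
\end{theorem}
\begin{proof}
The upper bound is in Lemma \ref{upper}. Assume (L), and let $k$ be the first index with $Z_k\le5/2$. For $j<k$, Lemmas \ref{far} and \ref{scalar}(a) give
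\[
 t_{j+3}^m\le t_{j+1}^m\le1+Z_j/2\le Z_j\le M_j^m.
\]
For the other indices it suffices to find $l\le k$ and $Z\in(1,Z_l]$ such that
\begin{equation}\label{goal}
 (\nu+1)W(Z)\,y_{l+3}\le1.
\end{equation}
Indeed, take $b_j$ from Lemma \ref{near} with $s=0$. Then \eqref{goal} says that $2(\nu+1)\theta y_{j+3}\le b_j$ for $j=l$. This inequality persists for $j>l$, since $\theta y_{j+1}\le\frac12\theta y_j(2\theta y_j)^\nu$ by \eqref{cyc}. By \eqref{bern}, $\frac r2(t_{j+3}-1)\le b_j\le\frac r2(M_j-1)$ follows.

To verify \eqref{goal}, put $V(Z)=(1+1/(Z-\frac14))^8-1$. Both $V$ and $W$ decrease, and direct evaluation gives
\[
\begin{array}{c|cccccc}
 Z&1.25&1.35&1.5&1.8&2.2&2.5\\ \hline
 2W(Z)<&161&89&49&25&17&14\\
 V(Z)>&&175&109&52&26&17
\end{array}
\]
Comparing adjacent columns shows that $2W\le V$ on $[5/4,5/2]$.

\emph{Case 1: $Z_k\ge5/4$.} Take $l=k$ and $Z=Z_k$. If $\nu=1$, Lemma \ref{scalar}(b) gives $1+1/y_{j+1}\ge(1+1/y_j)^2$. With part (c), this yields $1/y_{k+3}\ge V(Z)\ge2W(Z)$. If $\nu\ge2$, start from $y_k\le5/2$ and apply the bound by $H$ twice in each cycle. This gives $y_{k+1}\le0.7$ and $y_{k+2}\le1/8$. By \eqref{cyc}, $y_{k+3}\le5^{-\nu}/16$. The left side of \eqref{goal} is then at most $81(\nu+1)5^{-\nu}/16<1$.

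\emph{Case 2: $Z_k<5/4$ and $k\ge1$.} Take $l=k-1$ and $Z=5/2$, so that $W(Z)<7$. If $\nu=1$, then $y_k\le1$ by Lemma \ref{scalar}(c), so $y_{k+2}\le1/15$ and \eqref{goal} holds. If $\nu\ge2$, then $y_k\le5/4$ gives $y_{k+1}\le1/3$ and $y_{k+2}\le(2/5)^\nu/6$. Now \eqref{goal} follows from $7(\nu+1)(2/5)^\nu/6<1$.

\emph{Case 3: $Z_0<5/4$.} Take $l=0$ and $Z=Z_0=1+y_0$. Then $W(Z)=4/\log^2Z\le7/y_0^2$. Also $y_1\le y_0^2\le1/16$, so $y_3\le y_2\le y_0^2\,8^{-\nu}/2$. Since $7(\nu+1)8^{-\nu}/2<1$, \eqref{goal} holds again.
\end{proof}

For Newton's method, Lemma \ref{barrier} loses nothing. Define functions on $[1,\infty)$ by $\phi_0(t)=t$ and
\begin{equation}\label{ode}
 t\phi_{k+1}'+g'(\phi_k)\phi_{k+1}=m\phi_k^r,\qquad\phi_{k+1}(1)=1.
\end{equation}
This is Newton's method, or quasilinearization \cite{bk}, for $t\phi'+\phi^r-\phi=0$, $\phi(1)=1$.

\begin{theorem}\label{exact}
Let $r\ge2$ and $n_k\equiv1$. Under (L), $M_k\ge\phi_k(M)$. Among all power problems with exponent $r$ and starts \eqref{start} with a given $M>1$, the infimum of $M_k$ is $\phi_k(M)$ and the maximum is $t_k$. The infimum is approached by tridiagonal matrices.
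\end{theorem}
\begin{proof}
We use an elementary observation. Suppose that $z'=\omega(\zeta-z)$, where $\omega>0$, $\zeta'\ge0$ and $z(1)\le\zeta(1)$. Then $(\zeta-z)'\ge-\omega(\zeta-z)$, so $z\le\zeta$ and $z'\ge0$. The observation also applies to $-z$ and $-\zeta$.

We claim that each $\phi=\phi_k$ satisfies $\phi'\ge0$, $\phi''\ge0$ and $\phi-t\phi'\ge0$. This is clear for $k=0$. Assume it for $k$, and put $z=\phi_{k+1}/\phi$ and $\eta=(\phi-t\phi')/\phi^r$. Then $\eta$ is nonincreasing with values in $[0,1]$, and
\[
 tz'=\phi^m\bigl(m-(r-\eta)z\bigr),\qquad z(1)=1.
\]
By the observation, $z$ is nonincreasing and $m/r\le z\le1$. Hence $\phi_{k+1}-t\phi_{k+1}'=\phi^r(rz-m)\ge0$. Differentiating \eqref{ode} gives
\[
 t\phi_{k+1}''=r\phi^m\bigl(m\phi'(1-z)-\phi_{k+1}'\bigr),\qquad\phi_{k+1}'(1)=0.
\]
The function $m\phi'(1-z)$ is nonnegative and nondecreasing, so the observation gives $\phi_{k+1}''\ge0$ and $\phi_{k+1}'\ge0$. This proves the claim. Lemma \ref{barrier}, with $\Psi=\Phi=\phi_k$ and $\Phi^+=\phi_{k+1}$, now yields $u_{k,0}\ge\phi_k(v)$ for all $k$.

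The scalar problem attains $t_k$. To approach the lower bound, let $h=(M-1)/N$ and $\xi_i=1+ih$ for $0\le i\le N$. For small $\sigma>0$, let $L$ be tridiagonal with zero row sums and
\[
 L_{i,i-1}=-(1-\sigma)\xi_i/h,\qquad L_{i,i+1}=-\sigma^2.
\]
Let $v_0=1+\sigma$ and $v_i=\xi_i$ for $i\ge1$. For small $\sigma$ we have $Lv<v$ and $Lv+g(v)>0$.

These data come from a power problem. Choose $\pi>0$ such that $\diag(\pi)L$ is symmetric, and put $\omega=v/(v-Lv)$ and $q=\sqrt{\pi/\omega}$. Set
\begin{equation}\label{real}
 f_i(t)=\omega_iq_i^{-m}t^r,\qquad\lambda=2,\qquad
 A=2I+\diag(\omega\odot q)(L-I)\diag(q)^{-1}.
\end{equation}
Then $A$ is a symmetric irreducible Z-matrix, and $p=q\odot v$ satisfies $Ap=p$. So $A$ is a Stieltjes matrix with $\mu=1$. The vector $q$ solves \eqref{eq}, the normalized matrix is $L$, and \eqref{start} holds with $\beta=1$.

As $\sigma\to0$, the iterates $u_{k,0}$ tend to vectors $U^k$ with $U^0_i=\xi_i$, $U_0^k=1$ and
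\[
 \xi_i\frac{U^{k+1}_i-U^{k+1}_{i-1}}h+g'(U_i^k)U_i^{k+1}=m(U_i^k)^r\qquad(i\ge1).
\]
This is the implicit Euler scheme for the linear equations \eqref{ode}. By induction on $k$, it converges uniformly on $[1,M]$ as $N\to\infty$. Hence $\max_iU_i^k\to\phi_k(M)$.
\end{proof}

\begin{theorem}\label{sharp}
For $r=2$ and $n_k\equiv1$, there are a power problem, a start \eqref{start} and an $\varepsilon>0$ with $K(\varepsilon)=K^*(\varepsilon)-3$.
\end{theorem}
\begin{proof}
Take $M=8$. It suffices to show that $\phi_k(8)<t_{k+2}$ for some $k$. Theorem \ref{exact} then gives a problem with $M_k<t_{k+2}$, and we take $\varepsilon=M_k-1$ in Theorem \ref{main}.

Put $\tau=t-1$ and $\delta_k=t(\phi_k-1)$. By \eqref{ode} and the preceding proof,
\[
 t^2\delta_{k+1}'=\delta_k^2-2\delta_k\delta_{k+1},\qquad0\le\delta_{k+1}\le\delta_k.
\]
On this range the right side increases with $\delta_k$. By comparison for linear equations, if $\delta_k\le B\tau^j$ for $0\le\tau\le7$, then $\delta_{k+1}\le B^+\tau^{2j-1}$ there, provided that
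\[
 B^+\bigl[(2j-1)(1+1/\tau)^2+2B\tau^{j-1}\bigr]\ge B^2\qquad(0<\tau\le7).
\]
We use this to get bounds $\delta_k\le B_k\tau^{j_k}$ with $j_k=2^{k-1}+1$. Direct integration gives $\delta_1=(\tau^2-1+t^2\exp(-2\tau))/2\le\tau^2/2$, so we take $B_1=1/2$. Next, $3(1+1/\tau)^2+\tau\ge8$. This is clear for $\tau\ge5$, and otherwise the left side is at least $3+2\sqrt6+3/25$. So we take $B_2=1/32$. Then
\[
 5(1+1/\tau)^2+\tau^2/16\ge5+3(25/16)^{1/3}>8.4
\]
allows $B_3=1/8600$. For $k\ge3$ we can take $B_{k+1}=(7/8)^22^{-k}B_k^2$.

The numbers $Y_k=B_k7^{j_k+1}/(64\cdot2^{k+1})$ satisfy $Y_{k+1}=Y_k^2$ for $k\ge3$, and
\[
 Y_3=\frac{117649}{8806400}<0.0134<0.0139<(7/8)^{32}.
\]
Thus $\phi_k(8)-1\le\frac87\,2^{k+1}(0.0134)^{2^{k-3}}$. The scalar iteration satisfies $1-1/t_k=(7/8)^{2^k}$, so $t_{k+2}-1\ge(0.0139)^{2^{k-3}}$. The second quantity is the larger one for large $k$.
\end{proof}

We turn to the choice of the $n_k$. Let one step with a factored Jacobian cost $1$, and let forming and factoring a Jacobian cost $c\ge0$. A cycle then costs $c+n_k$, and a Newton step costs $c+1$. Define
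\[
 C_1=\min_{\nu\ge1}\frac{c+\nu}{\log\Lambda_\nu},\qquad C_2=\min_{\nu\ge1}\frac{c+\nu}{\log(\nu+1)},
\]
and let $N_1,N_2$ be integers attaining these minima. They depend only on $c$ and $r$. The length $N_2$ is the classical locally optimal one \cite{brent}.

\medskip\noindent\textbf{Switching rule.} After the first step of cycle $k$, compute
\[
 d_k=\|e-x_{k,1}/x_{k,0}\|_\infty.
\]
Take $n_k=N_1$ if $d_k>1/(2r)$, and $n_k=N_2$ otherwise.

\begin{theorem}\label{cost}
Consider a power problem and a start \eqref{start} with $M^m\ge5/2$. Let $0<\varepsilon\le1/(3r)$, and put
\[
 E=C_1\log M^m+C_2\log\log\frac1{r\varepsilon}.
\]
Every choice of cycle lengths costs at least $E-7(c+1)$ to reach relative error $\varepsilon$. The switching rule costs at most
\[
 E+3(c+N_1)+2(c+N_2)=E+O(c+1),
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Suppose that $M_K\le1+\varepsilon$. Stopping inside a cycle is the same as shortening that cycle. By Lemma \ref{far}, $Z_K\le\exp(1/3)<5/2$. Let $l<K$ be the last index with $Z_l\ge5/2$, and let $s<n_l$ be the largest integer with $Z_l/\Lambda_s\ge5/2$. Since $C_1,C_2\le(c+1)/\log2$,
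\begin{equation}\label{c1}
 \sum_{j<l}(c+n_j)+(c+s+1)\ge C_1\log(2Z_0/5)\ge C_1\log M^m-2(c+1).
\end{equation}
Apply Lemma \ref{near} with $Z=5/2$, and let $N=\max_{l\le j<K}\nu_j$. We have $\log(1/b_l)<2$ and
\[
 \log(1/b_{j+1})\le(\nu_j+1)\bigl(\log(1/b_j)+\log(N+1)\bigr).
\]
Since every factor $\nu_j+1$ is at least $2$, it follows that
\[
 \log\frac1{r\varepsilon}\le\log\frac1{b_K}\le\bigl(2+2\log(N+1)\bigr)\prod_{j=l}^{K-1}(\nu_j+1)
 \le2(N+1)\prod_{j=l}^{K-1}(\nu_j+1).
\]
Take logarithms and multiply by $C_2$. For one longest cycle use
\[
 C_2\log\bigl(2(N+1)^2\bigr)\le C_2\log8+2C_2\log(\lceil N/2\rceil+1)\le c+N+4(c+1).
\]
For the others use $C_2\log(\nu_j+1)\le c+\nu_j$. We obtain
\begin{equation}\label{c2}
 \sum_{j=l}^{K-1}(c+\nu_j)\ge C_2\log\log\frac1{r\varepsilon}-4(c+1).
\end{equation}
The left sides of \eqref{c1} and \eqref{c2} add up to the total cost plus $c+1$. This proves the lower bound.

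For the rule, put $\alpha_k=\theta(M_k^m-1)$. Lemma \ref{upper} gives $1-S_1(M_k)/M_k\le d_k\le M_k-1$. By \eqref{bern},
\[
 \frac{2\alpha_k}{1+2\alpha_k}\le rd_k\le2\alpha_k.
\]
So the rule switches if $\alpha_k\le1/4$, and only if $\alpha_k\le1/2$. After $\lceil\log M^m/\log\Lambda_{N_1}\rceil$ cycles of length $N_1$, Lemmas \ref{upper} and \ref{scalar} give $\alpha_k\le1$. Two more cycles give $\alpha_k\le1/15$, so the switch occurs by then.

The first cycle after the switch gives $2\alpha_k\le1/4$ by \eqref{cyc}, so the rule never switches back. After $j$ further cycles,
\[
 r(M_k-1)\le2\alpha_k\le\exp\bigl(-(N_2+1)^j\bigr).
\]
Thus $j=\lceil\log\log(1/(r\varepsilon))/\log(N_2+1)\rceil$ suffices. Adding the costs gives the stated upper bound.

Finally, let $N_0=\lceil c\rceil+1$. By \eqref{Lam}, $\log\Lambda_\nu/\log(\nu+1)\in[1/2,2]$. Comparing $N_i$ with $N_0$ in the definition of $C_i$ gives $N_i/\log(N_i+1)\le8N_0/\log(N_0+1)$. If $\xi=N_i/N_0\ge1$, this implies $\xi\le8(1+\log_2\xi)$. Hence $N_i<64N_0$ for $i=1,2$.
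\end{proof}

\section{Numerical Examples}
Table \ref{tab} lists the scalar errors for $r=3$ and $M=10$. They give $K^*(10^{-10})=10$ for Newton's method and $K^*(10^{-10})=6$ for $n_k\equiv3$. By Theorem \ref{main}, every cubic problem with a start \eqref{start} and $M=10$ needs between $7$ and $10$ Newton steps for this accuracy.

\begin{table}[h]
\centering
\caption{Rounded values of $t_k-1$ for $t^3=t$, $t_0=10$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$k$&2&4&5&6&9&10\\ \hline
$n_k\equiv1$&3.49&1.11&0.518&0.183&4.5e-6&3.0e-11\\ \hline
$n_k\equiv3$&1.66&0.058&1.0e-4&1e-15&&\\ \hline
\end{tabular}
\end{table}

The number $M$ can be bounded in advance. If $f_i(t)=t^r$ and $\|p\|_\infty=1$, then \eqref{Lv} at a largest entry of $v$ gives $q_i^m\ge\lambda-\mu$, so $M\le\beta(\lambda-\mu)^{-1/m}$. For the Gross--Pitaevskii experiment in \cite{guo} this bound is about $10$. The counts reported there are also $10$ and $6$, for both $n=500$ and $n=1000$. The agreement is only an illustration: that experiment stops on the residual, and its start does not satisfy \eqref{start} near the ends of the interval, where $p$ is very small.

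The two lengths in the switching rule can differ. For $r=3$, the values $\Lambda_1,\dots,\Lambda_4$ are approximately $2.25$, $3.10$, $3.89$, $4.66$. With $c=1$, these values and \eqref{Lam} give $N_1=1$, whereas $N_2=2$.

The lower bound fails if the start is only required to satisfy $x_{0,0}>q$ and $\mathcal G(x_{0,0})>0$. Use \eqref{real} with $\omega=e$, $q=\sqrt\pi$ and
\[
 L=\begin{pmatrix}\sigma^2&-\sigma^2\\-1/\sigma&1/\sigma\end{pmatrix},
\]
and start from $u=(1+\sigma,M)^T$. The residual is positive for small $\sigma$. As $\sigma\to0$, the first row of \eqref{step} gives $u_1^+\to1$, and the second gives $u_2^+-u_1^+\to0$. One Newton step therefore reaches any prescribed accuracy for small enough $\sigma$, however large $M$ is.

\section{Conclusions}
For power problems with $r\ge2$ and the eigenvector start \eqref{start}, the initial relative error determines the number of cycles of a fixed length to within three. The same lower bounds settle the choice of cycle lengths raised in \cite{guo} for these problems, in the range of Theorem \ref{cost} and up to the cost of a bounded number of Newton steps. We have shown the constant three to be attained only for Newton's method with $r=2$. The exact best case for longer cycles and the range $1<r<2$ are not treated here.

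\end{document}
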